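\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\def\F{{\mathbb F}}
\def\K{{\mathbb K}}
\def\cU{{\mathcal U}}
\def\cT{{\mathcal T}}
\def\cW{{\mathcal W}}
\def\cY{{\mathcal Y}}
\def\cZ{{\mathcal Z}}
\def\cN{{\mathcal N}}
\def\bY{{\bar Y}}
\def\val{\mathrm{val}}
\def\rank{\mathrm{rank}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Secure Sum Degrees of Freedom of Gaussian Multiple Access Channels with Generalized Feedback and Arbitrary Link Strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two full-duplex users overhear each other while they send confidential messages to one receiver in the presence of an eavesdropper. The channel is real Gaussian, with independent noises and fixed, known gains. We let each of the six links grow with its own power of the signal-to-noise ratio, and find the generalized degrees of freedom of the secrecy sum capacity in closed form. The converse holds for all gains up to an additive constant. It is attained in degrees of freedom for all channel coefficients if the two users' advantages over the eavesdropper have different exponents, and for almost all coefficients otherwise. The formula shows that feedback links far weaker than every other link can raise the secure degrees of freedom, although they never raise the sum degrees of freedom without secrecy.
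\end{abstract}

\section{Introduction}\label{intro}

A wireless transmitter is overheard by its partners as well as by its adversaries. Tang, Liu, Spasojevi\'c and Poor \cite{Tang} combined these two effects in the \textit{multiple access channel with generalized feedback and confidential messages} (MAC-GF-CM). Its Gaussian version adds a wiretapper \cite{Wyner,CK} to the user cooperation channel of \cite{SEA}. They derived decode-and-forward inner bounds, but no converse. This left open how much the overheard signals can add to the secrecy capacity.

Related work gives bounds for the multiple access wiretap channel without feedback \cite{TY}, with conferencing encoders \cite{Awan,WB}, and with output feedback \cite{DaiMa}. Sharper results exist at high signal-to-noise ratio. Xie and Ulukus \cite{XU} showed that the channel without feedback has $2/3$ secure sum degrees of freedom when the gains are generic and of equal order. For links of unequal order, Fritschek and Wunder \cite{FW} gave inner and outer bounds, and Chen and Geng \cite{CG} solved the symmetric wiretap channel with a helper. Li and Chen \cite{LC} showed that externally supplied common randomness can remove the secrecy penalty in symmetric channels. In \cite{XU,FW,CG,LC} the users do not hear each other. Without secrecy, the capacity of the user cooperation channel is known to within a constant \cite{Tun}.

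This paper determines the generalized degrees of freedom (GDoF) of the secrecy sum capacity of the Gaussian MAC-GF-CM for all six link exponents. No symmetry or reciprocity is assumed. On one hyperplane of exponents, a null set of channel coefficients is excluded. To our knowledge, no tight converse was previously available for feedback links of arbitrary strength. The difficulty is that cooperation is in band: what the users tell each other also reaches the eavesdropper and interferes at the receiver.

The converse replaces the feedback by a discrete transcript, through an exact simulation in the spirit of \cite{LEG}. It then extends the entropy arguments of \cite{XU,CG} to interacting encoders, using the conditional independence that underlies dependence balance \cite{HW}. The scheme is designed for a linear deterministic channel \cite{ADT}. It is carried over to the Gaussian channel by digit expansions \cite{CJS} and real interference alignment \cite{Mot}. It combines the aligned jamming of \cite{XU}, the neutralized common noise of \cite{LC}, and two uses of feedback. First, one user reconstructs part of the eavesdropper's past observation and retransmits it, as is done with delayed channel knowledge in \cite{Yang}. Second, the users take keys from the receiver's past observation, as in \cite{AC}, although here the receiver feeds nothing back.

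Section~\ref{model} defines the model and Section~\ref{gauss} states the main theorem. Section~\ref{implis} gives special cases and examples. Section~\ref{det} states the coding theorem for the deterministic channel. The proofs are in the Appendix.

\section{System Model}\label{model}

The Gaussian MAC-GF-CM is
\begin{align*}
Y&=\sqrt{h_1}X_1+\sqrt{h_2}X_2+N_1,& Y_2&=\sqrt{h_{12}}X_1+N_{12},\\
Z&=\sqrt{g_1}X_1+\sqrt{g_2}X_2+N_2,& Y_1&=\sqrt{h_{21}}X_2+N_{21}.
\end{align*}
The receiver observes $Y$, the eavesdropper observes $Z$, and user $t$ observes $Y_t$. The noises are independent, white, real Gaussian of unit variance. The gains are fixed and known to everyone, and $\frac1n\sum_iE[X_{ti}^2]\le1$.

The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The input $X_{ti}$ is a function of $W_t$, private randomness and $Y_t^{i-1}$. The users share no randomness in advance. A rate pair is achievable if the error probability and $\frac1nI(W_1,W_2;Z^n)$ can be made to vanish. The secrecy sum capacity $C_s$ is the supremum of the achievable $R_1+R_2$.

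For $\rho\ge2$ we write
\begin{align*}
\sqrt{h_t}&=\eta_t\rho^{\alpha_t},&\sqrt{g_t}&=\zeta_t\rho^{\beta_t},\\
\sqrt{h_{12}}&=\xi_1\rho^{\chi_1},&\sqrt{h_{21}}&=\xi_2\rho^{\chi_2},
\end{align*}
with fixed \textit{exponents} $\alpha_t,\beta_t,\chi_t\ge0$ and fixed \textit{coefficients} $\eta_t,\zeta_t,\xi_t>0$. The secure sum GDoF is $\lim_{\rho\to\infty}C_s/\log\rho$.

Label the users so that $\alpha_1-\beta_1\ge\alpha_2-\beta_2$, and put
\begin{equation}\label{par}
\begin{aligned}
b&=\min\{\beta_1,\beta_2\},&q_t&=\beta_t-b,\\
a_t&=\alpha_t-q_t,&c_t&=\chi_t-q_t,\\
\Delta&=a_1-a_2,&e&=\min\{a_2,b\}.
\end{aligned}
\end{equation}
Then $\Delta\ge0$ and $a_1\ge0$. Let $o$ be a user with $q_o=0$, and let $s$ be the other user.

The normalized inputs $x_t=\rho^{-b}\sqrt{g_t}X_t$ have power $O(\rho^{2q_t})$, and
\begin{align*}
Z&=\rho^b(x_1+x_2)+N_2,\\
Y&=(\eta_1/\zeta_1)\rho^{a_1}(x_1+\mu x_2)+N_1.
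\end{align*}
Here $\mu=\lambda\rho^{-\Delta}$, and $\lambda=\eta_2\zeta_1/(\eta_1\zeta_2)$ is the cross ratio of the coefficients.

Say that a component of $x_t$ of amplitude $\rho^{-i}$ has \textit{depth} $i$. User $t$ can use the depths $i\ge-q_t$. The receiver hears it at depths $i<a_t$, the eavesdropper at depths $i<b$, and its partner at depths $i<c_t$.

\section{Gaussian Channels}\label{gauss}

Define
\begin{align*}
c_+&=\max\{c_1,c_2\},\qquad c_0=\max\{c_1-\Delta,c_2\},\\
\gamma&=(\min\{c_0,a_2\}-b)^+,\\
\kappa&=(\min\{c_+,b\}-a_1)^++\textstyle\sum_{t}(c_t-\max\{a_t,b\})^+,\\
\pi&=\min\{a_0,\chi_o\},\qquad a_0=\max\{q_1,q_2-\Delta\},
\end{align*}
and let $\phi(u,v)=\max\{\min\{u,v\},v/3\}$. Put $d=a_1-L$, where
\begin{multline}\label{L}
L=\max\Bigl\{0,\ \phi(\Delta,e-c_+),\ \phi(\Delta-q_2,e-c_0-q_2),\\
\tfrac13(e-\gamma-2\kappa-2\pi)\Bigr\}.
\end{multline}

\begin{theorem}\label{TH1}(Secure Sum GDoF)

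The following hold for all nonnegative exponents.

(a) $C_s\le d\log\rho+O(1)$, where the constant depends only on the coefficients.

(b) If $\Delta>0$, then $C_s/\log\rho\to d$ for all coefficients. If the exponents are also rational, then $C_s=d\log\rho+O(1)$, where the constant may depend on the exponents too.

(c) If $\Delta=0$, then $C_s/\log\rho\to d$ whenever $\lambda$ lies outside a fixed set of Lebesgue measure zero.
\end{theorem}

The bound $a_1$ holds even for one transmitter with two antennas, so $L$ is the price of having two separate encoders. It arises on the depths $[0,e)$, which both observers hear from both users. Input 2 can be read to depth $\min\{c_0,a_2\}$ from $Y$ and the two feedback signals.

The last term of (\ref{L}) counts three resources. The users can exchange a key of size $\kappa$ without disturbing the receiver. A further $\gamma$ depths are hidden from the eavesdropper and collide at the receiver, but can be separated by forwarding. Finally, user $s$ can relay $\pi$ depths of the eavesdropper's own observation, in a part of the receiver's range that cannot carry secrets.

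\textit{Remark 1}: Some exception is needed in (c). If $\lambda=1$ and all exponents equal $1$, both observers hear the same linear combination and $C_s$ is bounded. The theorem concerns the sum rate only. We do not determine the whole GDoF region.

\section{Some Implications of the Results}\label{implis}

In this section, $\lambda$ is taken outside the exceptional set when $\Delta=0$.

\subsection{Multiple Access Wiretap Channel}

For $\chi_1=\chi_2=0$ the formula becomes
\[
d=a_1-\max\{0,\min\{\Delta,e\},e/3\}.
\]
With $\alpha_t=\beta_t=1$ this is the value $2/3$ of \cite{XU}.

\subsection{MISO Wiretap Channel}

Feedback attains the two-antenna value $a_1$ if and only if
\[
e\le\min\{c_+,\ c_0+q_2,\ \gamma+2\kappa+2\pi\}.
\]

\subsection{Decode-and-Forward}

The Gaussian sum rates in \cite[Theorems 3--5]{Tang} are at most
\[
\frac12\log\frac{1+2h_1P_1+2h_2P_2}{1+g_1P_1+g_2P_2},
\]
where $P_t\le1$ are the powers used. They therefore give at most $\max_t(\alpha_t-\beta_t)^+$ GDoF, which one user achieves alone.

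\subsection{Two Examples}

If $\alpha_t=\beta_t=1$, then
\[
d=\min\bigl\{1,\ \tfrac23\bigl[1+(\chi_1-1)^++(\chi_2-1)^+\bigr]\bigr\}.
\]
A feedback link helps here only when it is stronger than the other links.

Now let $\alpha_1=2$, $\alpha_2=\beta_1=\beta_2=1$ and $\chi_1=\chi_2=\chi$. Then
\[
d=\begin{cases}
1+\chi,&0\le\chi\le2/3,\\
5/3,&2/3\le\chi\le1,\\
\min\{2,1+2\chi/3\},&\chi\ge1.
\end{cases}
\]
For $\chi\le2/3$ the feedback links are the weakest in the network, yet each bit of link capacity gives one more secret bit, to first order. The Gaussian rates of \cite{Tang} give at most one GDoF for every $\chi$. Without secrecy, the sum GDoF is $\max_t\alpha_t$ whatever the feedback, by the cut-set bound.

\section{Deterministic Channels}\label{det}

Let the parameters (\ref{par}) be integers and let $p$ be a prime. A signal $v$ has \textit{levels} $v[i]\in\F_p^m$ for $-q_s\le i<\max\{a_1,b,c_+\}$. The input of user $t$ vanishes on the levels $i<-q_t$. We write $v[<r]$ for the restriction to the levels $i<r$. Define an operator $\tau$ as follows.
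\begin{itemize}
\item If $\Delta>0$, then $m=1$ and $(\tau v)[i]=v[i-\Delta]$.
\item If $\Delta=0$, then $m\ge3$. Each level is a polynomial modulo a fixed irreducible polynomial of degree $m$, and $\tau$ multiplies every level by the indeterminate.
\end{itemize}
In both cases $1-\tau$ is invertible and preserves the position of the first nonzero level. The channel is
\begin{equation}\label{ldm}
\begin{aligned}
Y&=(X_1+\tau X_2)[<a_1],&Y_2&=X_1[<c_1],\\
Z&=(X_1+X_2)[<b],&Y_1&=X_2[<c_2].
\end{aligned}
\end{equation}

\begin{theorem}\label{TH2}(Linear Scheme)

Suppose that the parameters (\ref{par}) are multiples of $6$. Then (\ref{ldm}) has a causal $\F_p$-linear scheme, driven by independent uniform symbols at the two users, with the following property. For certain sets $M_t$ of the driving symbols of user $t$ in the first $n$ uses,
\[
I(M_1,M_2;Y^n)-I(M_1,M_2;Z^n)\ge ndm\log p-O(1)
\]
as $n\to\infty$.
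\end{theorem}

\appendix

\noindent\textit{Proof:~}(\textbf{Theorem \ref{TH1}(a)}) Fix a sequence of reliable and secret codes of sum rate $R\log\rho$, and let $W=(W_1,W_2)$.

\smallskip
\noindent\textbf{A Discrete Transcript}:\quad Write $\sqrt{h_{12}}X_{1i}=j+f$, with $j$ an integer and $0\le f<1$. The density of $f+N_{12}$ is $\psi(y)e^{fy-f^2/2}$, where $\psi$ is the standard normal density. We have
\[
e^{fy}=\begin{cases}\sum_kf^ky^k/k!,&y\ge0,\\ e^y\sum_k(1-f)^k|y|^k/k!,&y<0.\end{cases}
\]
So this density is a mixture of densities that do not depend on $f$, labeled by $(k,\pm)$. The weight of $(k,\pm)$ is at most $E|N_{12}|^k/k!$. Hence the mean of $k$ is bounded uniformly in $f$.

We may therefore assume that user 1 draws the label privately and hands $T_{1i}=(j,k,\pm)$ to user 2, who draws $Y_{2i}$ privately. Define $T_{2i}$ in the same way. The joint law of $(W,X_1^n,X_2^n,Y^n,Z^n)$ is unchanged.

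Let $T$ be the whole transcript, and let $K_t$ consist of $W_t$ and all private randomness of user $t$. Then $K_1$ and $K_2$ are independent, and $(X_{ti},T_{ti})$ is a function of $(K_t,T^{i-1})$.

\smallskip
\noindent\textbf{Entropy Rules}:\quad Define the length-$n$ integer sequences
\begin{gather*}
X_t^{[r]}=\lfloor\rho^rx_t\rfloor,\qquad Z^{[r]}=\lfloor\rho^r(x_1+x_2)\rfloor,\\
\bY=\lfloor\rho^{a_1}(x_1+\mu x_2)\rfloor,
\end{gather*}
and let $U(r_1,r_2)=(X_1^{[r_1]},X_2^{[r_2]},T)$. All entropies are divided by $n\log\rho$. The sign $\lesssim$ hides a term that vanishes as $n\to\infty$, and a term $O(1/\log\rho)$ whose constant depends only on the coefficients.

We repeatedly use the following consequence of the maximum entropy bound and Jensen's inequality. Suppose that each symbol of an integer sequence $A$ can be estimated from $B$ and the earlier symbols, with time-averaged mean absolute error $O(\rho^r)$. Then $H(A|B)\lesssim r^+$.

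Given $\bY$, the signal part of $Y$ is known up to a bounded error, so $I(W;Y^n|\bY)\lesssim0$. Also, $H(Z^{[r]}|Z^n)\lesssim0$ for $r\le b$. Hence
\begin{equation}\label{basic}
H(W|\bY)\lesssim0,\qquad I(W;Z^{[r]})\lesssim0\quad(r\le b).
\end{equation}
Since $x_o$ has bounded power, $Z^{[0]}$ determines both normalized inputs with error $O(1)$. Thus $R\lesssim H(\bY|Z^{[0]})\lesssim a_1$. If $e\le0$ then $L=0$, so assume $e>0$.

Each value of $U=U(r_1,r_2)$ corresponds to a product set of pairs $(K_1,K_2)$. So $K_1$ and $K_2$ are independent given $U$. As $U$ is a function of $(K_1,K_2)$, this gives
\begin{equation}\label{split}
H(U)=H(U|K_1)+H(U|K_2).
\end{equation}
Both statements also hold given $W$. Let $t'$ be the partner of $t$. By conditional independence, we may condition on $K_{t'}$ for free on the left sides below, and then subtract $x_{t'}$. We obtain
\begin{align}
H(X_t^{[r]}|U)&\lesssim H(Z^{[r]}|U),\label{ruleZ}\\
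H(X_t^{[r]}|U,W)&\lesssim H(\bY|U,W)\qquad(r\le a_t).\label{ruleY}
\end{align}
Since $(K_{t'},T^{i-1})$ determines $(X_{t'i},T_{t'i})$, the chain rule over time gives
\begin{equation}\label{causal}
H(U|K_{t'})\lesssim H(O|K_{t'})+(\max\{r_t,c_t\}-r)^+
\end{equation}
in each of three cases: $O=Z^{[r]}$; $O=\bY$ and $r=a_t$; $O$ constant and $r=-q_t$. This also holds given $W$.

\smallskip
\noindent\textbf{The Two $\phi$ Terms}:\quad Let $(r,\sigma)$ be $(c_+,c_+)$ or $(c_0,c_0+q_2)$. We must show that
\[
a_1-R\gtrsim\phi(\Delta+r-\sigma,\,e-\sigma).
\]
We may assume $\sigma<e$, so that $r<e$. Note that $r\ge c_2$ and $r+\Delta\ge c_+\ge0$.

We first claim that, for $r'\ge r$ and $\ell\ge\max\{r',c_1\}$,
\begin{equation}\label{key}
H(U(\ell,r))-H(Z^{[r']})\lesssim\sigma+\ell-r'.
\end{equation}
If $\sigma=r+q_2$, apply (\ref{split}). By (\ref{causal}), the term conditioned on $K_1$ is $\lesssim r+q_2$, and the other term is $\lesssim H(Z^{[r']})+\ell-r'$. If $r=\sigma=c_+$, put $U_0=U(r,r)$. By (\ref{ruleZ}),
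\begin{align*}
H(U(\ell,r))&\lesssim H(U_0)+H(Z^{[r']}|U_0)+\ell-r'\\
&=H(Z^{[r']})+H(U_0|Z^{[r']})+\ell-r'.
\end{align*}
Here $H(U_0|Z^{[r']})\lesssim H(X_o^{[r]})\lesssim r$. This proves (\ref{key}).

Now let $U=U(r+\Delta,r)$ and $\Xi=H(\bY|U,W)$. Then
\begin{equation}\label{rest}
I(W;\bY|U)\lesssim a_1-r-\Delta-\Xi.
\end{equation}
Take $r'=\min\{e,r+\Delta\}$. By (\ref{ruleY}),
\[
H(Z^{[r']}|W)-H(U|W)\lesssim H(X_2^{[r']}|U,W)\lesssim\Xi.
\]
Add this to (\ref{rest}) and to (\ref{key}) with $\ell=r+\Delta$. We get
\[
R\lesssim I(W;\bY,U)-I(W;Z^{[r']})\lesssim a_1-(r'-\sigma),
\]
and $r'-\sigma=\min\{\Delta+r-\sigma,e-\sigma\}$ is the first part of $\phi$.

For the second part, note that $H(U|Z^{[e]})\lesssim r+\Delta$. By (\ref{basic}), the chain rule and (\ref{rest}),
\begin{align*}
R&\lesssim I(W;U|Z^{[e]})+I(W;\bY|U)-I(W;Z^{[e]}|U)\\
&\lesssim a_1-\Xi-I(W;Z^{[e]}|U).
\end{align*}
Rule (\ref{ruleY}) for both users gives $H(Z^{[e]}|U,W)\lesssim2\Xi$. Therefore
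\[
H(Z^{[e]}|U)\lesssim2\Xi+I(W;Z^{[e]}|U)\lesssim2(a_1-R).
\]
Let $\ell=\max\{e,r+\Delta\}$, so that $\ell\le e+\Delta\le a_1$. Using (\ref{key}) with $r'=e$ and then (\ref{ruleZ}),
\begin{align*}
R&\lesssim H(\bY|Z^{[e]})\lesssim H(U(\ell,e))+a_1-\ell-H(Z^{[e]})\\
&\lesssim a_1-e+\sigma+H(X_2^{[e]}|U)\\
&\lesssim a_1-e+\sigma+2(a_1-R).
\end{align*}
Hence $a_1-R\gtrsim(e-\sigma)/3$.

\smallskip
\noindent\textbf{The Last Term}:\quad Let $(Q,\theta,A)$ be $(\text{constant},0,a_1+a_0)$ or $(X_s^{[0]},\chi_o,a_1)$, chosen so that $A+\theta=a_1+\pi$. In both cases $H(Q|Z^{[0]})\lesssim0$ and $H(\bY|Q)\lesssim A$. Hence
\begin{equation}\label{l1}
R\lesssim A-H(\bY|Q,W).
\end{equation}
Moreover $H(Q|K_s)\lesssim\theta$, because $H(T|K_s)\lesssim\chi_o$. So every discrete $O$ satisfies
\begin{equation}\label{pub}
H(O|K_1)+H(O|K_2)\lesssim H(Q)+\theta+2H(O|Q),
\end{equation}
and the same holds given $W$.

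For $0\le r\le b$, let $U=U(r,r)$ and
\begin{align*}
F&=\textstyle\sum_t(c_t-r)^++\max_t(a_t-\max\{r,c_t\})^+,\\
G&=\textstyle\sum_t(\max\{r,c_t\}-a_t)^+.
\end{align*}
The last term of $F$ bounds $H(\bY|U)$. Apply (\ref{split}), (\ref{causal}) and (\ref{pub}) with $O=Z^{[r]}$ to get
\begin{align}
R&\lesssim H(U)+H(\bY|U)-H(Z^{[r]},Q)\nonumber\\
&\lesssim\theta+H(Z^{[r]}|Q)+F.\label{l2}
\end{align}
Apply them again, given $W$ and with $O=\bY$. By (\ref{basic}),
\begin{align}
H(Z^{[r]}|Q)&\lesssim H(U|W)-H(Q|W)\nonumber\\
&\lesssim\theta+2H(\bY|Q,W)+G.\label{l3}
\end{align}
Adding (\ref{l2}), (\ref{l3}) and twice (\ref{l1}) gives $3R\lesssim2a_1+2\pi+F+G$. It remains to choose $r$ so that $F+G=a_1-e+\gamma+2\kappa$.

If $b\le a_2$, take $r=b=e$, and let $c_t'$ be $c_t$ clipped to $[b,a_t]$. Then $G=\kappa$ and
\[
F=\kappa+a_1-2b+\max\{c_1'-\Delta,c_2'\}=\kappa+a_1-e+\gamma.
\]
If $b>a_2$, then $e=a_2$ and $\gamma=0$. Take $r=\min\{b,\max\{a_1,c_+\}\}$. Then
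\[
F+G=a_1-e+2\bigl[\max\{a_1,c_1,r\}-a_1+(c_2-r)^+\bigr].
\]
The bracket equals $\kappa$, both when $r=b$ and when $r<b$. This proves (a).

\bigskip
The proof of Theorem~\ref{TH2} uses two lemmas. Consider a causal, time-invariant linear scheme in which user $t$ is driven by a sequence $u_t$ of independent uniform vectors in $\F_p^{k_t}$. Suppose that both users learn a sequence $T$, with a delay of one use. Let $D$ be the delay operator and $\K=\F_p((D))$. Every scalar signal is then a $\K$-linear form in $(u_1,u_2)$. Write $\cU_t,\cT,\cY,\cZ$ for the spans of the coordinates of $u_t,T,Y,Z$.

\begin{lemma}\label{LE1}
Suppose that $\cU_1\cap\cZ=\cU_2\cap\cZ=0$ and
\begin{equation}\label{cover}
\cY\subset\cZ+\textstyle\sum_t\bigl(\cY\cap(\cU_t+\cT)\bigr).
\end{equation}
Then the users can generate $u_1,u_2$ causally and linearly, from fresh symbols and $T$, so that
\[
I(M_1,M_2;Y^n)-I(M_1,M_2;Z^n)\ge nk\log p-O(1)
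\]
for certain sets $M_t$ of the fresh symbols, where
\[
k=\min\{2\dim\cY-k_1-k_2,\ \dim(\cY+\cZ)-\dim\cZ\}.
\]
\end{lemma}

\noindent\textit{Proof:~} Let $\cW_t=\cU_t\cap\cY$ and $\cW=\cW_1\oplus\cW_2$. Then $\dim\cW\ge2\dim\cY-k_1-k_2$. Suppose that $\cW\cap\cZ\ne0$ and $\cY\not\subset\cW+\cZ$. We show how to enlarge $\cW+\cZ$.

Take a nonzero $w_1+w_2\in\cW\cap\cZ$. Both parts are nonzero, since $\cU_t\cap\cZ=0$. By (\ref{cover}), for some $t$ there is a form $g\in\cY\cap(\cU_t+\cT)$ outside $\cW+\cZ$. It will serve as a key. Write $w_t=ru_t$ with a row $r$, choose a column $f$ with $rf=1$, and set
\[
u_t'=u_t+D^Nfg.
\]
For large $N$, the last term is a strictly causal function of $(u_t,T)$. So user $t$ can take $u_t'$ as its fresh driving sequence and compute $u_t$ from it.

This is an invertible change of variables. It alters $\cU_t$, but not $\cU_t+\cT$, $\cY$ or $\cZ$. The condition $\cU_t\cap\cZ=0$ survives for large $N$, because a nonzero minor stays nonzero. The new $\cW_t$ contains $r'u_t+D^N(r'f)g$ for each $r'u_t$ in the old one. So the new $\cW+\cZ$ contains $w_1+w_2+D^Ng$. It therefore contains $g$, and hence also the old $\cW+\cZ$.

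After finitely many steps, either $\cW\cap\cZ=0$ or $\cY\subset\cW+\cZ$. In both cases $\dim(\cW+\cZ)-\dim\cZ\ge k$. Choose invertible matrices $B_t$ such that the first coordinates of $B_tu_t$ form a basis of $\cW_t$. Scale them so that $B_t^{-1}$ is causal. Let $B_tu_t$ be the fresh symbols, and let $M_t$ be those first coordinates.

By the Smith normal form over $\F_p[[D]]$, the first $n$ outputs of a causal system of rank $j$ have entropy $nj\log p-O(1)$. Hence $H(M_1,M_2|Y^n)=O(1)$ and $H(M_1,M_2|Z^n)\ge nk\log p-O(1)$. This proves the lemma.

\smallskip
The second lemma is a standard kind of statement about observability indices \cite{Ros}. We include a proof.

\begin{lemma}\label{LE2}
Let $\tau$ act on a space of dimension $\ell$, and let $k\le\ell\le3k$. Suppose that the dual space has a basis made of at most $k$ chains $f,f\tau,f\tau^2,\dots$. Then there is a subspace $S_0$ of codimension $k$ such that $V=\{v\in S_0:\tau v\in S_0\}$ satisfies
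\[
\dim V\le(\ell-2k)^+,\qquad\{v\in V:\tau v\in V\}=0.
\]
\end{lemma}

\noindent\textit{Proof:~} Add empty chains until there are $k$ chains. Suppose that the chains of $f_1$ and $f_2$ have lengths $j_1\ge j_2+2$. Replace $f_2$ by $f_2+\epsilon f_1\tau^{j_1-j_2-1}$, shorten the first chain by one, and lengthen the second by one. The new family spans every old basis element except possibly $f_1\tau^{j_1-1}$. It also contains $f_2\tau^{j_2}+\epsilon f_1\tau^{j_1-1}$, so it is a basis for $\epsilon=0$ or for $\epsilon=1$.

Repeat this until the lengths differ by at most one. They then lie in $\{1,2,3\}$. Let $S_0=\bigcap_i\ker f_i$. The forms $f_i,f_i\tau$ have rank $\min\{\ell,2k\}$, and the forms $f_i,f_i\tau,f_i\tau^2$ have rank $\ell$. This proves the lemma.

\bigskip
\noindent\textit{Proof:~}(\textbf{Theorem \ref{TH2}}) Dimensions are counted in levels, that is, in units of $m$ symbols. Let $E[i,j)$ be the space of signals supported on the levels $[i,j)$.

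If $e\le0$, user 1 sends its message on the levels $[0,a_1)$, and user 2 sends uniform noise on the levels $i\ge\max\{a_2,0\}$. This achieves $a_1$. So assume $e>0$.

\smallskip
\noindent\textbf{Code Construction}:\quad The number $L$ is even and at most $e$. Choose integers $0\le\gamma'\le\gamma$ and $0\le\kappa'\le\kappa$ with $\gamma'+2\kappa'=\min\{\gamma+2\kappa,e-L\}$. Put
\[
z=e-L-\gamma'-2\kappa',\qquad y=z+\kappa'.
\]
By (\ref{L}),
\begin{equation}\label{z}
0\le z\le2L+2\pi.
\end{equation}
Let $c_*=\min\{c_+,c_0+q_2\}$, so that $c_*\ge\max\{c_0,0\}$. The definitions of $\gamma$ and $\kappa$ show that
\begin{equation}\label{strong}
\gamma+\kappa>0\quad\text{implies}\quad c_0\ge e+\gamma.
\end{equation}
Thus $y>c_*$ forces $\gamma=\kappa=0$ and $z=y=e-L$. We now choose a subspace $S\subset E[0,e)$ of dimension $y$, and a subspace $V\subset S$.

\textit{Case 1: $y\le c_*$.} Take $S=E[0,y)$ and $V=0$.

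\textit{Case 2: $y>c_*$ and $L\ge\Delta$.} Let $\ell=e-c_*$. Then $L<\ell$, and $\ell\le3L$ by (\ref{L}). Apply Lemma~\ref{LE2} to $\tau$ truncated to $E[c_*,e)$, with codimension $L$ levels. The chain condition holds: there are at most $\Delta\le L$ chains if $\Delta>0$, and $\ell\le mL$ chains if $\Delta=0$. Take $S=E[0,c_*)\oplus S_0$. The lemma gives
\begin{equation}\label{V}
\dim V\le(\ell-2L)^+\le(\ell-L)/2\le z/2.
\end{equation}

\textit{Case 3: $y>c_*$ and $L<\Delta$.} The first $\phi$ term in (\ref{L}) gives $y\le c_+$. Hence $c_0+q_2<y\le c_1$. The second $\phi$ term then gives $L\ge\Delta-q_2$. Take $S=E[0,y)$ and $V=0$. The data vector $v_1$ defined below vanishes on the levels $[y,e)$, so user 2 knows $v_1[<e]$. We may therefore replace $c_1$ by $\max\{c_1,e\}$ in the rest of the proof. We update $c_+,c_0,c_*$ and keep all other parameters. Now $c_0+q_2\ge e-\Delta+q_2\ge y$, and we are in Case 1.

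\smallskip
\noindent\textbf{Encoding}:\quad Each input is a sum of five parts.

\textit{1) Data.} The driving vectors are
\[
v_1\in S\oplus E[e,a_1),\qquad v_2\in S\oplus E[e,e+\gamma').
\]
Note that $v_t$ is supported on levels $i<a_t$. Their total dimension is
\begin{equation}\label{ktot}
2y+a_1-e+\gamma'=d+z.
\end{equation}

\textit{2) Retransmission.} Let $j_*=\min\{c_o,c_*,z\}$. User $s$ learns $(v_1+v_2)[j]$ for $0\le j<j_*$. In the next use it sends these sums, in the order $j=j_*-1,j_*-2,\dots$, on the levels $-q_s,-q_s+1,\dots$. It stops when the sums or the negative levels run out. Let $w_t$ be $v_t$ plus the retransmission, if any. Put
\[
T=(w_1[<c_1],w_2[<c_2]),\quad Y^0=(w_1+\tau w_2)[<a_1].
\]

\textit{3) Forwarding.} Let $\Gamma$ be a strictly causal linear map into $E[0,a_1)$, to be chosen below. The users add $g$ and $-g$, where $(1-\tau)g=\Gamma T$. This cancels at the eavesdropper.

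\textit{4) Noise.} User $t$ adds independent uniform noise on its levels $i\ge a_t$. The receiver does not hear it. We call the following noise symbols \textit{keys}: those of user $t$ on the levels $\max\{a_t,b\}\le i<c_t$, and one overheard symbol on each level $a_1\le i<\min\{c_+,b\}$. There are $\kappa$ levels of keys, and both users learn them.

\textit{5) Common noise.} Let $k\in E[z,y)$ consist of $\kappa'$ keys from the previous use. The users add $-\tau g'$ and $g'$, where $(1-\tau)g'=k$. This cancels at the receiver and adds $k$ at the eavesdropper.

By induction on time, both users know parts 3 and 5 and can subtract them from their feedback. Part 4 shares no level with $w_t$. So both users learn $T$ and the keys, and
\[
Y=Y^0+\Gamma T.
\]

\noindent\textbf{Equivocation}:\quad The eavesdropper hears levels $i\ge e$ only if $e=a_2<b$. Those levels contain the noise of user 2, and for $i\ge a_1$ they contain the noise of both users. So these levels and the keys are jointly uniform and independent of the data. The levels $[z,y)$ are masked by keys, except in the first use. The negative levels repeat earlier observations.

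Up to a bounded amount of information, the eavesdropper therefore learns only
\[
Z'=\begin{cases}(v_1+v_2)[<z]&\text{in Case 1},\\ (v_1+v_2)[<e]&\text{in Case 2}.\end{cases}
\]
This remains true when $v_1,v_2$ are generated from fresh symbols and $T$, so we may apply Lemma~\ref{LE1} with $Z'$ in place of $Z$. The map $Z'$ has rank $z$, and so does its restriction to either user's data. Hence $\cU_t\cap\cZ=0$.

From now on, $Y^0,Y,T,Z'$ are regarded as $\K$-linear maps of $(v_1,v_2)$. By (\ref{ktot}), $\dim\ker Z'=d$.

\smallskip
\noindent\textbf{Decoding}:\quad Let $\cN=\ker Y^0\cap\ker T$. We claim that
\begin{equation}\label{N}
\cN\subset\{(\tau v,-v):v\in V\}.
\end{equation}
Take $(v_1,v_2)\in\cN$. From $T=0$ and $Y^0=0$ we get $w_2[<c_0]=0$. If $\gamma+\kappa>0$, then (\ref{strong}) gives $w_2=0$, and hence $w_1=0$.

So let $\gamma=\kappa=0$. We show that $v_2[<\min\{c_*,y\}]=0$. This is clear if $c_*=c_0$. Otherwise $s=2$, $c_*\le c_1$ and $j_*=\min\{c_*,y\}$. For $\max\{c_0,0\}\le j<j_*$, the sum $(v_1+v_2)[j]$ is retransmitted on level $j_*-1-j-q_2$. Since $j_*\le c_0+q_2$, this level is less than $\min\{c_0,0\}$. The sum therefore vanishes. As $v_1[j]=0$, we get $v_2[j]=0$.

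It follows that the whole retransmission vanishes if $s=2$. If $s=1$, it vanishes because it equals $Y^0[<0]$. Thus $v_1=-\tau v_2$. In Case 1 we have $v_2=0$. In Case 2, both $v_2$ and $(\tau v_2)[<e]$ lie in $S_0$, so $v_2\in V$. This proves (\ref{N}).

We next show that $\Gamma$ can be chosen with two properties:
\begin{itemize}
\item[(A)] $2\,\rank Y\ge2d+z$;
\item[(B)] $(x,v)\mapsto Yx-\tau v$ is injective on $\ker Z'\times V$.
\end{itemize}
Each property follows from the nonvanishing of a minor, which is a polynomial in the entries of $\Gamma$. The set $D\,\F_p[D]$ is infinite. So it suffices to satisfy each property separately, with an arbitrary $\Gamma$ over $\K$. We use the elementary fact that the maximum of $\rank(B+\Gamma T)$ over $\Gamma$ is the smaller of the number of rows of $B$ and the joint rank of $B$ and $T$.

For (A), the negative levels of $Y$ carry $r_-=\min\{a_0,j_*\}$ independent retransmitted sums. If $a_0>0$, then $c_*\ge c_o$, because either $o=2$ or $q_2>\Delta$. Hence $r_-\ge\min\{\pi,z\}$. Applying the rank fact on the kernel of $Y^0[<0]$, we can obtain
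\[
\rank Y=\min\{a_1+r_-,\ d+z-\dim\cN\}.
\]
The first term is at least $d+z/2$ by (\ref{z}). So is the second, by (\ref{V}) and (\ref{N}).

For (B), note that the retransmission vanishes on $\ker Z'$. In Case 1, $\cN=0$ and $d\le a_1$, so the rank fact makes $Y$ injective on $\ker Z'$.

In Case 2, take $\Gamma=0$. An element of $\ker Z'$ is $x=(u+f,-u)$, with $u\in S$ and $f\in E[e,a_1)$. Suppose that $(1-\tau)u+f=\tau v$ with $v\in V$. Then $u[<c_*]=0$, so $u\in S_0$. On the levels $[c_*,e)$ we have $u=\tau(u+v)$. Hence $u+v\in V$, and then $u\in V$. The last property in Lemma~\ref{LE2} gives $u+v=0$. Therefore $u=v=f=0$.

Finally we check (\ref{cover}). Let $H_t$ be the space of data of user $t$ alone on which $T$ vanishes. Taking annihilators, (\ref{cover}) says the following: if $x\in\ker Z'$ and $Yx=Yh_1=Yh_2$ with $h_t\in H_t$, then $Yx=0$. Here $(h_1,-h_2)\in\cN$, so $h_1=\tau v$ and $h_2=v$ for some $v\in V$. Since $h_o[<c_o]=0$, the data $h_o$ causes no retransmission. Thus $Yx=Yh_o=\tau v$, and (B) gives $x=0$.

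So Lemma~\ref{LE1} applies. The first term in its minimum is at least $d$, by (A) and (\ref{ktot}). The second equals $d$, by (B). This proves Theorem~\ref{TH2}.

\bigskip
\noindent\textit{Proof:~}(\textbf{Theorem \ref{TH1}(b) and (c)}) Take $\delta>0$ such that $\Delta$ is a multiple of $6\delta$. Round $a_1,q_t,c_t$ down and $b$ up to multiples of $6\delta$, keeping $\Delta$ fixed. If now $c_t<-q_t$, reset $c_t=-q_t$, which means that no level is overheard. Since $d$ is continuous in the parameters, its rounded value $d_\delta$ tends to $d$ as $\delta\to0$. For rational exponents, $\delta$ can be chosen so that nothing is rounded.

Measure the rounded parameters in units of $\delta$, and put $\omega=\rho^\delta$. Below, $\rho$ is large, and constants may depend on $\delta$ and $m$ but not on $\rho$.

\smallskip
\noindent\textbf{Modulation}:\quad We attach a real value to each integer-valued signal $v$.

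If $\Delta>0$, let $\nu=\mu^{1/\Delta}=\lambda^{1/\Delta}/\omega$. Choose a prime $p$ between $1/(32\nu)$ and $1/(16\nu)$, and put
\[
\val(v)=\textstyle\sum_i\nu^iv[i]/p.
\]

If $\Delta=0$, regard each level as an integer polynomial of degree at most $m$, and put
\[
\val(v)=\textstyle\sum_i\omega^{-i}v[i](\lambda)/p.
\]
We use Sprind\v{z}uk's theorem \cite{Spr} in the following weak form. For almost every $\lambda$ and every $m$, there is $C>0$ such that $|f(\lambda)|\ge CH^{-m-1}$ for all nonzero integer polynomials $f$ of degree at most $m$ and height at most $H$. Choose a prime $p$ within a factor two of $\epsilon\omega^{1/(m+2)}$, for a small constant $\epsilon>0$.

In both cases the first nonzero level dominates the sum. More precisely, if the entries of $v$ have absolute value at most $4p$ and its first nonzero level is $i$, then
\begin{equation}\label{sep}
C_1\omega^{-i-1}\le|\val(v)|\le C_2\omega^{-i}
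\end{equation}
for positive constants $C_1,C_2$.

Represent the inputs of (\ref{ldm}) by entries in $\{0,\dots,p-1\}$, and send $x_t=\theta\,\val(X_t)$. By (\ref{sep}), a small constant $\theta$ meets the power constraints. Each of $x_1$, $x_2$, $x_1+x_2$ and $x_1+\mu x_2$ equals $\theta\,\val(v)$ for an integer signal $v$ with entries in $[0,2p)$. Reducing $v$ modulo $p$, and modulo the irreducible polynomial if $\Delta=0$, gives the corresponding signal of (\ref{ldm}).

\smallskip
\noindent\textbf{Error Analysis}:\quad Fix $n$, and replace each of the $n$ uses by $J$ uses. Consider the receiver or a user that needs the levels $i<r$. It observes $\val(v[<r])$ in each of the $J$ uses. With probability tending to one as $J\to\infty$, the total squared error is $O(J\omega^{-2r})$.

Two arrays consistent with the observation differ by an array whose $J$ values have total square $O(J\omega^{-2r})$. By (\ref{sep}), distinct difference signals have values at least $C_1\omega^{-r}$ apart. So there are at most $e^{O(J)}$ possible difference arrays. Each symbol position of such an array gives a word in $\F_p^J$. By a random choice of parity checks, there is a linear code of dimension $J'=J-O(J/\log p)$ that contains none of these words except zero.

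Let every driving symbol of Theorem~\ref{TH2} be an independent uniform codeword. By linearity, every symbol position of every signal is then a codeword. So the receiver and both users recover their outputs of (\ref{ldm}), with error probability tending to zero. In effect, the users run $J'$ independent copies of the deterministic scheme. Decoding errors change the mutual informations by $o(J)$.

\smallskip
\noindent\textbf{Equivocation}:\quad Give the eavesdropper the integer sums on all levels $i<b$. Beyond its output in (\ref{ldm}), these contain one carry bit per symbol. Given them, the remaining signal in $Z$ is bounded, by (\ref{sep}). The additional leakage is therefore $O(1)$ per channel use.

Treat the $nJ$ uses as one use of a memoryless multiple access wiretap channel, with independent inputs $M_1,M_2$. Its secrecy sum capacity is at least
\[
I(M_1,M_2;Y)-I(M_1,M_2;Z),
\]
by the standard random binning bound \cite{TY,WB}. If one of the two chain-rule differences is nonpositive, a single user achieves at least this rate, with the other input either random or fixed.

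Letting $J\to\infty$ and then $n\to\infty$, we obtain
\[
C_s\ge(d_\delta/\delta)\,m\log p-O(1).
\]
If $\Delta>0$, the right side is $d_\delta\log\rho-O(1)$. If $\Delta=0$, it is $\frac m{m+2}d_\delta\log\rho-O(1)$. Let $\rho\to\infty$, then $m\to\infty$ in the second case, and finally $\delta\to0$. Together with (a), this proves (b) and (c).

\end{document}
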